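# Leader Switching for Size-Independent Convergence Rates on Square and Cubic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how fast a leader-follower formation can converge when the identity of its single leader changes over time. We use the first-order model of Franchi and Robuffo Giordano, with a fixed graph and a constant velocity command. With a constant leader, or with the averaged dynamics of a fast rotation of leaders, the rate is at most the formation gain times the algebraic connectivity $\lambda_2$. On grids it therefore vanishes as the group grows. We prove that on every square or cubic grid some periodic sequence of leaders gives an exponential rate bounded below *independently of the number of agents*. This is optimal up to an absolute constant. The sequence does not depend on the state, and the leadership passes only between neighbors. On lines and rings, by contrast, no periodic sequence beats $\lambda_2$. The result is an existence theorem about the asymptotic rate: the selection period must be small enough for the given group, and the transient grows with its size.

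## I. Introduction

Groups of mobile agents are often steered through one member, the leader, which receives a motion command while the others keep formation by local interactions. The main weakness of this scheme is its behavior in large groups. For a fixed leader the convergence rate is set by the smallest eigenvalue of a grounded Laplacian, which tends to zero on lattices [1] and on every growing family of undirected graphs of bounded degree [2]. A careful choice of leaders improves convergence [3], [4], but a single fixed leader cannot escape this decay.

Franchi and Robuffo Giordano [5] proposed to treat the identity of the leader as a control variable. They showed that the rate of each individual leader is limited by the algebraic connectivity $\lambda_2$. They also gave a decentralized rule for passing the leadership between neighbors, and observed in simulation that it accelerates convergence. Their work raises a basic question: *can switching the leader remove the slowdown of large formations?*

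The natural guess is that it cannot. In suitable coordinates, every choice of leader gives a symmetric generator dominated by the Laplacian, and so does every average of these choices. Known remedies accordingly change the control law. Hao and Barooah obtain size-independent rates on lattices with asymmetric gains [6], [7], and Olshevsky accelerates consensus with additional memory [8]. For switching among given consensus protocols, Ron, Margaliot and Branicky [9] derive a maximum principle and analyze two and three agents in detail. To our knowledge, it has not been shown that leader switching can exceed $\lambda_2$.

The main contribution of this paper is a positive answer for square and cubic grids. For the grid with $N=n^D$ agents and unit formation gain, the rates are as follows.

| | $D=1$ | $D=2$ | $D=3$ |
|---|---|---|---|
| Constant leader | $O(N^{-2})$ | $O(N^{-1})$ | $O(N^{-1})$ |
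| Best average of leaders | $\Theta(N^{-2})$ | $\Theta(N^{-1})$ | $\Theta(N^{-2/3})$ |
| Best periodic schedule (this paper) | $\Theta(N^{-2})$ | $\Theta(1)$ | $\Theta(1)$ |

The last row allows arbitrarily short dwell times. Its rates are approached by one-hop handovers as the selection period tends to zero.

The proof has two parts. The first shows that slow modes can be made to share the decay of faster ones, provided that switching can reverse the orientation of the slow eigenspaces. Equalizing exponents is a classical idea in stabilization by noise [10]. Bochi and Morris [11] relate it to the absence of dominated splittings, allowing small perturbations of the matrices. Our argument for this part follows the Weyl-group method of San Martin and Tonelli [12]. The second part, which is the main novelty, shows that on square and cubic grids *two successive leaders* can reverse each slow eigenspace below a fixed frequency.

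The paper is organized as follows. Section II introduces the model. Section III derives the rate criterion for general graphs, and Section IV proves the result for grids. Section V treats lines, rings and a four-agent example, and Section VI concludes.

## II. Modeling Of The Formation And Of Its Optimal Rate

Consider $N\ge2$ agents on a fixed, connected, undirected graph $\mathcal G$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_i$ the $i$-th coordinate vector, and set $L_l=(I-\mathbf 1_l\mathbf 1_l^T)L$.

The spatial coordinates decouple, so we treat one of them. With leader $l$, the model of [5] is
$$
\dot{\hat u}=-k_uL_l\hat u,\qquad \dot p=\hat u-k_pL_l(p-d).\tag{1}
$$
Here $p$ contains the positions, $d$ the desired shape, and $\hat u$ the estimates of a constant reference velocity $u_r$. The gains $k_p,k_u$ are positive. A leader $l_k$ is selected at each time $kT$, and its estimate is reset to $u_r$. With $x=p-d$, the error $\mathbf e$ consists of
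$$
e_p=x-x_l\mathbf 1,\qquad e_u=\hat u-u_r\mathbf 1,\qquad e_v=\dot p-u_r\mathbf 1=e_u-k_pL_le_p.
$$

Let $H=\mathbf 1^\perp$, $z=L^{1/2}x\in H$ and $v_i=L^{1/2}\mathbf 1_i$. Then
$$
\dot z=-k_pA_lz+L^{1/2}e_u,\qquad A_l=L-v_lv_l^T=\sum_{i\ne l}v_iv_i^T.\tag{2}
$$
Any $N-1$ of the $v_i$ span $H$, so $A_l$ is symmetric and positive definite on $H$. The norms of $\mathbf e$ and $(z,e_u)$ are equivalent. Since $A_l\preceq L$, every convex combination of the $A_l$ has least eigenvalue at most $\lambda_2$. The uniform combination is $(1-1/N)L$.

A *schedule* is a finite list of leaders $l_j$ with dwell times $s_j\ge0$. Its duration is $\sum s_j$, and its transition matrix on $H$ is
$$
g=e^{-s_mA_{l_m}}\cdots e^{-s_1A_{l_1}}.
$$
These matrices form a semigroup $\mathcal S$ that is closed under transposition. Writing $\operatorname{spr}$ for the spectral radius, we define the *optimal periodic rate*
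$$
\rho(\mathcal G)=\sup\frac{-\log\operatorname{spr}(g)}{\sum s_j}>0,
$$
where the supremum is over schedules of positive duration. The next result shows that it can be approached within the protocol of [5].

**Proposition 1.** *Let $0<c<\rho(\mathcal G)$ and $k_p,k_u>0$. For every sufficiently small $T$ there is a periodic sequence $(l_k)$, with consecutive leaders equal or adjacent, and a constant $C$ such that every solution of (1) satisfies*
$$
\|\mathbf e(t)\|\le Ce^{-ck_pt}\|\mathbf e(0)\|.
$$
*No selection rule, even a state-dependent one, satisfies such a bound with $c>\lambda_N$.*

*Proof.* Take a schedule of rate greater than $c$, and round its physical dwell times $s_j/k_p$ to multiples of $T$. Join consecutive leaders, cyclically, by paths in $\mathcal G$. Also insert one closed walk through all the vertices. Each inserted leader serves for time $T$.

The period map of $(z,e_u)$ is block triangular. As $T\to0$, the period tends to $\sum s_j/k_p$ and the $z$-block tends to $g$. The $e_u$-block is a product of matrices $e^{-k_uTL_l}(I-\mathbf 1_l\mathbf 1_l^T)$, none of which increases the maximum norm. The factors belonging to the closed walk have a product tending to $\prod_l(I-\mathbf 1_l\mathbf 1_l^T)=0$. The first claim follows by continuity of the spectral radius.

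For the second, take $e_u=0$. Then (2) gives $\frac{d}{dt}\|z\|^2\ge-2k_p\lambda_N\|z\|^2$. ∎

## III. Effects Of A Changing Leader On The Slow Modes

Call a subspace $U\subset H$, with orthogonal projector $P$, *reversible* if
$$
\det(Pg|_U)<0\quad\text{for some }g\in\mathcal S.
$$
This is an open condition on $U$. In this section we show that reversibility of the slow eigenspaces yields a fast schedule. We need two lemmas on the interior $\mathcal S^\circ$ of $\mathcal S$ in $GL(H)$. Note that $\mathcal S^\circ$ is stable under multiplication by $\mathcal S$ on either side.

**Lemma 1.** *The set $\mathcal S^\circ$ contains transition matrices of schedules of arbitrarily small duration.*

*Proof.* Krener's theorem [13] states that if a family of analytic vector fields has full Lie rank at a point, then the set reachable from that point within any positive time has nonempty interior. It thus suffices to show that the $A_l$ generate the Lie algebra of all linear maps of $H$.

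Their span contains $L$, hence each $v_iv_i^T$. For an edge $ij$ we have $v_i^Tv_j=-1$, so
$$
Y:=[v_iv_i^T,v_jv_j^T]=v_jv_i^T-v_iv_j^T,\qquad
[v_iv_i^T,Y]=-L_{ii}(v_iv_j^T+v_jv_i^T)-2v_iv_i^T.
$$
The algebra therefore contains $v_iv_j^T$ for every edge. By connectedness and the identity
$$
[v_iv_j^T,v_jv_k^T]=L_{jj}v_iv_k^T-L_{ik}v_jv_j^T,
$$
it contains all the $v_iv_k^T$. These span the linear maps of $H$. ∎

**Lemma 2.** *Let $h\in\mathcal S^\circ$ equal $\operatorname{diag}(\theta_1,\dots,\theta_{N-1})$ in an orthonormal basis, with $\theta_1\ge\dots\ge\theta_{N-1}>0$. If $Y$ is unit lower triangular in this basis, then $h^MY$ and $Y^Th^M$ belong to $\mathcal S$ for all large integers $M$.*

*Proof.* Write $Y=e^X$ with $X$ strictly lower triangular. The matrices $X_j=h^jXh^{-j}$ are bounded uniformly in $j\ge0$, and
$$
h^MY=(he^{X_{M-1}/M})\cdots(he^{X_1/M})(he^{X_0/M}).
$$
For large $M$ every factor is close to $h$, and so lies in $\mathcal S$. Transposition gives the other claim. ∎

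**Theorem 1.** *Let $A$ be a convex combination of the $A_l$, with eigenvalues $\mu_1\le\dots\le\mu_{N-1}$, and let $K\le N-1$. Suppose that, for each $1\le k<K$, we have $\mu_k<\mu_{k+1}$ and the span of the first $k$ eigenvectors is reversible. Then*
$$
\rho(\mathcal G)\ge\frac{\mu_1+\dots+\mu_K}{K}.
$$

*Proof.* By the Lie product formula, $e^{-A/2}$ is a limit of transition matrices of duration $1/2$. Multiply one of these by a matrix of small duration from Lemma 1, call the product $g_0$, and put $h=g_0^Tg_0$. Then $h\in\mathcal S^\circ$ is positive definite. It can be taken arbitrarily close to $e^{-A}$, with duration $s_h$ arbitrarily close to $1$.

Work in an eigenbasis of $h$ ordered as in Lemma 2, and let $\Delta_j$ denote the $j$-th leading principal minor. Fix $k<K$. If $h$ is close enough to $e^{-A}$, the first $k$ basis vectors span a reversible subspace, so some schedule has $\Delta_k<0$. Shrinking its dwell times continuously to zero, we find a schedule with $\Delta_k=0$. Multiplying by $h$ gives an element of $\mathcal S^\circ$ with $\Delta_k=0$.

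We can arrange that no other leading minor vanishes. Indeed, the set $\{\Delta_k=0\}$ is a polynomial image of a Euclidean space: write the leading block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, and leave the other entries free. The polynomial $\prod_{j\ne k}\Delta_j$ is nonzero at the permutation matrix of the transposition $(k,k+1)$, which belongs to this set. It is therefore nonzero on a dense subset. This gives $g\in\mathcal S^\circ$ whose only vanishing leading minor is $\Delta_k$.

Gaussian elimination (the Bruhat decomposition) gives $g=Y_1wY_2^T$. Here $Y_1,Y_2$ are unit lower triangular and $w$ is monomial, that is, it has one nonzero entry in each row and column. The leading minors of $w$ equal those of $g$, so its permutation is $(k,k+1)$. By Lemma 2, for large $M$,
$$
w_k:=h^MY_1^{-1}\,g\,Y_2^{-T}h^M=h^Mwh^M\in\mathcal S.
$$

The monomial matrix $w_1\cdots w_{K-1}$ permutes the first $K$ axes cyclically and preserves each remaining axis. Consequently
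$$
\operatorname{spr}(w_1\cdots w_{K-1}h^m)\le C(\theta_1\cdots\theta_K)^{m/K},
$$
with $C$ independent of $m$. The corresponding duration is $ms_h+O(1)$. Let $m\to\infty$, and then let $h\to e^{-A}$ and $s_h\to1$. ∎

## IV. Size-Independent Rates On Square And Cubic Grids

Let $\mathcal G_{n,D}$ be the nearest-neighbor grid on $\{1,\dots,n\}^D$, with $D\in\{2,3\}$ and $N=n^D$. Its orthonormal Laplacian modes are indexed by $q\in\{0,\dots,n-1\}^D$:
$$
\phi_q(a)=\prod_{i=1}^D\chi_{q_i}(a_i),\qquad
\chi_j(k)=\sqrt{\frac{c_j}{n}}\cos\frac{\pi j(k-\frac12)}{n},\qquad
\lambda_q=\sum_{i=1}^D4\sin^2\frac{\pi q_i}{2n},
$$
where $c_0=1$ and $c_j=2$ for $j>0$. We have $4|q|^2/n^2\le\lambda_q\le12$ and
$$
\phi_q(a)^2\le\frac8N,\qquad \frac1N\#\{q:0<\lambda_q\le\lambda\}\le\lambda^{D/2}.\tag{3}
$$
We write $c,C$ for positive constants that may change from line to line.

Set $\gamma(s)=1/\log(2+s)$ if $D=2$, and $\gamma(s)=1$ if $D=3$. In both cases
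$$
\gamma(s)\le C(t/s)^{1/8}\gamma(t),\qquad 0<s\le t.\tag{4}
$$

### A. Response to a single leader

For a vertex $a$, define $h_a(s)=e^{-sA_a}v_a$ and $\kappa_a(s)=v_a^Th_a(s)$. Since $h_a'=-Lh_a+\kappa_av_a$, the coordinate of $h_a(s)$ along $\phi_q$ is $\sqrt{\lambda_q}\,\phi_q(a)\,\eta_a(s,\lambda_q)$, where
$$
\eta_a(s,\lambda)=e^{-\lambda s}+\int_0^s\kappa_a(u)e^{-\lambda(s-u)}du,\qquad
\lambda\eta_a=\kappa_a-\partial_s\eta_a.\tag{5}
$$

**Lemma 3.** *The following hold with absolute constants, for all $n$, $a$, $s>0$ and $0<\lambda\le12$:*

1. *$0\le\kappa_a(s)\le C\gamma(s)$ and $|\kappa_a'(s)|\le C\gamma(s)/s$;*
2. *$|\partial_s\eta_a|\le C\gamma(s)/(1+\lambda s)$ and $0\le\eta_a\le C\gamma(s)\min\{1+s,1/\lambda\}$;*
3. *$\kappa_a(s)\ge c\gamma(s)$ whenever $s\ge C$ and $s\gamma(s)\le cN$.*

*Proof.* We omit the index $a$. By the spectral theorem, $\kappa(s)=\int e^{-s\nu}\,\mathsf m(d\nu)$ for a positive measure $\mathsf m$ of mass $L_{aa}\le6$. The Sherman–Morrison formula, applied to $A_a=L-v_av_a^T$, gives
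$$
\Psi(s):=\int\frac{\mathsf m(d\nu)}{1+s\nu}=\frac1{R(s)}-\frac1s,\qquad R(s)=\big[(s^{-1}I+L)^{-1}\big]_{aa}.
$$
From (3) we get $R(s)\le s/N+C/\gamma(s)$.

For $D=2$, the random walk on the grid is the image of the walk on $\mathbb Z^2$ under folding. Hence $(e^{-uL})_{aa}\ge c/(1+u)$ and $R(s)\ge c\log(1+s)$. Together with $\Psi\le6$, this gives $\Psi\le C\gamma$ in both dimensions. Item 1 follows because $e^{-y}$ and $ye^{-y}$ are at most $C/(1+y)$ for $y\ge0$.

For item 2, write
$$
\partial_s\eta=(\kappa(s)-\lambda)e^{-\lambda s}-\int_0^s(\kappa(u)-\kappa(s))\,\lambda e^{-\lambda(s-u)}du.
$$
The first term satisfies the required bound, since $\lambda(1+\lambda s)e^{-\lambda s}\le C/(1+s)\le C\gamma(s)$. By (4) we have $\int_0^s\kappa\le Cs\gamma(s)$, so the integral over $[0,s/2]$ is at most $C\gamma(s)\lambda se^{-\lambda s/2}$. On $[s/2,s]$ we have $|\kappa(u)-\kappa(s)|\le C\gamma(s)(s-u)/s$, which contributes at most $C\gamma(s)\min\{1,1/(\lambda s)\}$. This bounds $\partial_s\eta$. The two bounds on $\eta$ follow from the two identities in (5).

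For item 3, use the inequality
$$
\frac1{1+My}\le e^{1-y}+\frac{2}{M(1+y)}\qquad(y\ge0,\ M\ge1).
$$
It gives $e\,\kappa(s)\ge\Psi(Ms)-2\Psi(s)/M$. If $s\ge M$ and $s\gamma(s)\le N/M$, then $\gamma(Ms)\ge\gamma(s)/2$ and so $R(Ms)\le C/\gamma(s)$. Thus $e\,\kappa(s)\ge(c-C/M)\gamma(s)$, with $c,C$ independent of $M$. It remains to fix $M$ large. ∎

### B. Reversal by two leaders

A nonempty set $\Omega$ of nonzero modes is *initial* if $\lambda_q\le\lambda_{q'}$ whenever $q\in\Omega$ and $q'\notin\Omega\cup\{0\}$. It may contain only part of its highest eigenspace. Put
$$
E=\max_{q\in\Omega}\lambda_q,\qquad U_\Omega=\operatorname{span}\{\phi_q:q\in\Omega\}.
$$

The intuition for the next result is that a leader keeps its displacement while the error around it decays. Part of this displacement reaches the next leader, which feeds it back into the slow modes. For a suitable pair of leaders it returns with the opposite sign.

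**Proposition 2.** *There is an absolute $E_0>0$ such that, for $D\in\{2,3\}$ and every $n$, the space $U_\Omega$ is reversible for every initial set with $E\le E_0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $E\to0$, and hence $n\to\infty$. Passing to a subsequence, we may assume that $D$ is fixed and that one of the following holds:

- **(A)** $n^2E$ is bounded and $\Omega$ is a fixed set;
- **(B)** $n^2E\to\infty$.

In this proof, constants may depend on the sequence, and estimates are asserted for its sufficiently late terms. Let $P$ be the projector on $U=U_\Omega$. We will find $a,b,t$ with
$$
\det(Pe^{-tA_b}e^{-tA_a}|_U)<0,\tag{6}
$$
which is a contradiction.

In case (B), the points $\xi=\pi q/(n\sqrt E)$ form a lattice of vanishing mesh, and $\lambda_q/E-|\xi|^2\to0$ uniformly for bounded $\xi$. For fixed $0<\theta<1$ this gives
$$
\frac1N\#\{q\in\Omega:\lambda_q\ge(1-\theta)E\}\sim C_D\big(1-(1-\theta)^{D/2}\big)E^{D/2}.\tag{7}
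$$
So in both cases at least $cNE^{D/2}$ modes of $\Omega$ have $\lambda_q\ge E/2$. We call these the *upper modes*. By (3), they make up a positive fraction of $\Omega$.

*Step 1: the dwell time.* Set
$$
\sigma=E^{D/2-1},\qquad \gamma_*=\gamma(1/E),\qquad \tau=Et,\qquad
W=\frac1N\sum_{q\in\Omega}\frac{(e^{t\lambda_q}-1)^2}{\lambda_q}.
$$
In both dimensions $\gamma_*\sigma\to0$. For $\tau\ge2$ we have $c\sigma e^\tau\le W\le C\sigma e^{2\tau}$. By the intermediate value theorem we can choose $t$ so that $\tau>2$ and
$$
\gamma_*^2\sigma W=\log\tau.\tag{8}
$$
The bounds on $W$ then imply $\tau\to\infty$ and $\gamma_*\sigma\tau\to0$. In particular $E\tau\to0$, so $1/E\le t\le1/E^2$ and $\gamma(t)\asymp\gamma_*$. Also $t\gamma(t)/N\le\gamma_*\sigma\tau\to0$, because $1/N\le E^{D/2}$. Lemma 3 yields
$$
\bar\kappa_a:=\kappa_a(t)\asymp\gamma_*\quad\text{uniformly in }a.\tag{9}
$$

*Step 2: reduction to a scalar inequality.* Define
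$$
y_a(s)=e^{sL}Pv_a,\qquad r_a=\int_0^ty_a(s)\,ds,\qquad \alpha_a=Ph_a(t),\qquad
\Gamma(a,b)=\sum_{q\notin\Omega\cup\{0\}}\frac{\phi_q(a)\phi_q(b)}{\lambda_q}.
$$
We claim that (6) holds if $a,b$ can be chosen so that
$$
|\Gamma(a,b)|\le C\sigma,\qquad
F:=(1+r_a^T\alpha_a)(1+r_b^T\alpha_b)+\bar\kappa_a\bar\kappa_b\,\Gamma(a,b)\,r_a^Tr_b\le-1.\tag{10}
$$

Differentiating $e^{-sA_a}e^{sL}$ gives the exact formula
$$
Z_a:=e^{-tA_a}e^{tL}|_U=I_U+\int_0^th_a(s)y_a(s)^Tds.
$$
The determinant in (6) has the sign of $\det(Z_b^TZ_a)$. To estimate this matrix, put
$$
\omega(s)=Ee^{-E(t-s)/2},\qquad \delta(s)=\tau^{-3/4}(t/s)^{7/8}+(1-s/t)(t/s)^{1/8}.
$$
Splitting the second integral at $t/2$, we obtain
$$
\int_0^t\omega\le2,\qquad \int_0^t\delta\,\omega\le C\tau^{-3/4}.\tag{11}
$$

The function $\lambda e^{2s\lambda}$ increases with $\lambda$, so its sum over $\Omega$ is at most $C$ times its sum over the upper modes. For an upper mode, $\lambda e^{2s\lambda}\le C\omega(s)^2(e^{t\lambda}-1)^2/\lambda$. Therefore
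$$
\|y_a(s)\|\le C\sqrt W\,\omega(s).\tag{12}
$$
Lemma 3, together with (4) and $(1+\lambda s)^{-1}\le(\lambda s)^{-3/4}$, gives for $0<s\le t$
$$
|\kappa_a(s)-\bar\kappa_a|\le C\gamma_*\delta(s),\qquad
|\partial_s\eta_a(s,\lambda)|\le C\gamma_*(E/\lambda)^{3/4}\delta(s).\tag{13}
$$
Finally, dyadic summation of (3), using $2\le D\le3$, gives
$$
\frac1N\sum_{q\in\Omega}\lambda_q^{-1/2}\le C\sigma\sqrt E,\qquad
\frac1N\sum_{q\in\Omega}\min\{t,\lambda_q^{-1}\}\le C\sigma\log\tau,\qquad
\frac1N\sum_{\lambda_q\ge E}\frac{(E/\lambda_q)^{3/4}}{\lambda_q}\le C\sigma.\tag{14}
$$

Consider first the component of $Z_a$ in $U$. By (13) and (14), $\|Ph_a'(s)\|\le C\gamma_*\sqrt\sigma E\,\delta(s)$. Hence, by (8), (11) and (12),
$$
\|PZ_a-I-\alpha_ar_a^T\|\le\int_0^t\|Ph_a'(s)\|\int_0^s\|y_a(u)\|\,du\,ds\le C\tau^{-3/4}\sqrt{\log\tau}.
$$
Lemma 3 and (14) also give $\|\alpha_a\|^2\le C\gamma_*^2\sigma\log\tau$. Since $\|r_a\|^2\le8W$, we have $\|\alpha_a\|\|r_a\|\le C\log\tau$.

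Now consider the complementary component. Substitute $\eta=(\kappa-\partial_s\eta)/\lambda$ in the expansions of $h_a$ and $h_b$. Using (13), (14) and $|\Gamma(a,b)|\le C\sigma$, we find
$$
\big|h_b(u)^T(I-P)h_a(s)-\bar\kappa_a\bar\kappa_b\Gamma(a,b)\big|
\le C\gamma_*^2\sigma\big(\delta(s)+\delta(u)+\delta(s)\delta(u)\big).
$$
Integration against $y_b(u)y_a(s)^T$ gives
$$
\|Z_b^T(I-P)Z_a-\bar\kappa_a\bar\kappa_b\Gamma(a,b)\,r_br_a^T\|\le C\tau^{-3/4}\log\tau.
$$

Adding the two components, we get $\|Z_b^TZ_a-B\|\le C\tau^{-3/4}\log^2\tau$, where
$$
B=(I+r_b\alpha_b^T)(I+\alpha_ar_a^T)+\bar\kappa_a\bar\kappa_b\Gamma(a,b)\,r_br_a^T.
$$
The rank-one determinant formula gives $\det B=F$. Moreover $\|B\|\le C\log^2\tau$. The matrix $B$ preserves $\operatorname{span}\{\alpha_a,\alpha_b,r_a,r_b\}$, which has dimension at most four, and is the identity on its orthogonal complement. Thus $F\le-1$ implies $\|B^{-1}\|\le C\log^6\tau$.

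Since $\tau^{-3/4}\log^8\tau\to0$, the segment from $B$ to $Z_b^TZ_a$ consists of invertible matrices. Their determinants have the same sign, which proves the claim.

To verify (10) we will use the expansions
$$
r_a^T\alpha_a=\sum_{q\in\Omega}\phi_q(a)^2(e^{t\lambda_q}-1)\,\eta_a(t,\lambda_q),\qquad
r_a^Tr_b=\sum_{q\in\Omega}\phi_q(a)\phi_q(b)\frac{(e^{t\lambda_q}-1)^2}{\lambda_q}.\tag{15}
$$

*Step 3: passing to the limit in $\Gamma$.* Regard $\sigma^{-1}\Gamma(a,b)$ as a step function of $\sqrt E\,b$, on cells of side $\sqrt E$. By Parseval's identity and (3), its part with $\lambda_q>ME$ has squared $L^2$ norm at most
$$
E^{D/2}\sigma^{-2}\,\frac8N\sum_{\lambda_q>ME}\lambda_q^{-2}\le CM^{D/2-2}.
$$
This tends to zero as $M\to\infty$, uniformly along the sequence. We may therefore compute the local $L^2$ limit of the step functions by first truncating at $ME$ and then letting $M\to\infty$.

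Local $L^2$ convergence implies local convergence in measure. So, at any continuity point of the limit, we can choose vertices $b$ whose rescaled positions tend to that point and whose values tend to the value of the limit there.

*Step 4: case (A).* Let $m=\max_{q\in\Omega}|q|^2$ and $Q=\{q\in\Omega:|q|^2=m\}$. For $x,y\in(0,1)^D$ and $q\in\mathbb Z_{\ge0}^D$, put
$$
\varphi_q(x)=\prod_i\sqrt{c_{q_i}}\cos(\pi q_ix_i),\qquad
\Pi(x,y)=\sum_{q\in Q}\varphi_q(x)\varphi_q(y),\qquad
G(x,y)=m\sum_{q\notin\Omega\cup\{0\}}\frac{\varphi_q(x)\varphi_q(y)}{|q|^2}.
$$
The last series converges in $L^2(dy)$. It differs by a smooth function from $\pi^2m$ times the Neumann Green function of the unit cube. Hence $G$ is continuous for $x\ne y$, and tends to $+\infty$ when $x$ and $y$ approach the same interior point.

Fix $x\ne y$ and choose $a$ with $a/n\to x$. By Step 3 we can choose $b$ with $b/n\to y$ and $NE\,\Gamma(a,b)\to G(x,y)$. Since $(NE)^{-1}\asymp\sigma$, the first condition in (10) holds.

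For $q\in Q$ we have $t(\lambda_q-E)=O(tE^2)=o(1)$. For the other modes of $\Omega$ we have $e^{t\lambda_q}=o(e^\tau)$. By (5), (9) and Lemma 3, $\lambda_q\eta_a(t,\lambda_q)\sim\bar\kappa_a$ for all $q\in\Omega$. Also $W\asymp\sigma e^{2\tau}$, so (8) gives $\bar\kappa_ae^\tau/(NE)\asymp\sqrt{\log\tau}\to\infty$. It follows from (15) that
$$
F=\frac{\bar\kappa_a\bar\kappa_be^{2\tau}}{(NE)^2}\Big(\Pi(x,x)\Pi(y,y)+G(x,y)\Pi(x,y)+o(1)\Big),\tag{16}
$$
and the prefactor tends to infinity. It remains to make the bracket negative.

We use a common zero of the modes in $Q$. Write $m=4^jm'$ with $4\nmid m'$. Modulo $4$, a sum of squares equals its number of odd terms, and here this number is at most three. Thus every $q\in Q$ has the form $2^jq'$, and the sets $I(q)=\{i:q_i'\text{ is odd}\}$ all have the same positive size.

Fix $q^0\in Q$ and $i_0\in I(q^0)$, and let $\zeta=2^{-j-1}$. Set $x_i=\zeta+\varepsilon$ for $i\in I(q^0)$, and $x_i=\zeta$ otherwise. Obtain $y$ from $x$ by replacing its $i_0$-th coordinate with $\zeta-\varepsilon$.

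For $i\in I(q)$, the function $\cos(\pi q_i(\zeta+\varepsilon))$ is odd in $\varepsilon$. If $I(q)\ne I(q^0)$, some $i\in I(q)$ lies outside $I(q^0)$, and so $\varphi_q(x)=\varphi_q(y)=0$. If $I(q)=I(q^0)$, then $\varphi_q(y)=-\varphi_q(x)\ne0$ for small $\varepsilon>0$. Therefore
$$
\Pi(x,x)=\Pi(y,y)=-\Pi(x,y)>0.
$$
The bracket in (16) tends to $\Pi(x,x)\big(\Pi(x,x)-G(x,y)\big)$, which is negative for a sufficiently small fixed $\varepsilon$. This proves (10) in case (A).

*Step 5: case (B).* Take the corner $a=(1,\dots,1)$. The truncated sums of Step 3 are now Riemann sums in $\xi$. The limit of $\sigma^{-1}\Gamma(a,\cdot)$ at the rescaled position $y$ is
$$
\pi^{-D}\int_{|\xi|>1}\frac{e^{i\xi\cdot y}}{|\xi|^2}\,d\xi=
\begin{cases}
\dfrac2\pi\displaystyle\int_{|y|}^\infty\frac{J_0(s)}s\,ds,&D=2,\\[3mm]
\dfrac4{\pi^2|y|}\displaystyle\int_{|y|}^\infty\frac{\sin s}s\,ds,&D=3,
\end{cases}
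$$
where $J_0$ is the Bessel function. This limit is continuous for $y\ne0$, and it is negative at $|y|=2$. Indeed, let $\gamma_{\rm Euler}=0.577\ldots$ be Euler's constant. A standard identity [14, §11.1] and the inequality $1-J_0(s)\le s^2/4$ give
$$
\int_2^\infty\frac{J_0(s)}s\,ds=-\gamma_{\rm Euler}+\int_0^2\frac{1-J_0(s)}s\,ds\le-\gamma_{\rm Euler}+\tfrac12<0,
$$
while the Taylor series of the sine gives
$$
\int_2^\infty\frac{\sin s}s\,ds\le\frac\pi2-\Big(2-\frac8{18}+\frac{32}{600}-\frac{128}{35280}\Big)<0.
$$

By Step 3, we can choose $b$ with $\sqrt E\,b_i\to2/\sqrt D$ for every $i$ and
$$
-C\sigma\le\Gamma(a,b)\le-c\sigma.
$$
For $q\in\Omega$ we have $\xi_i\le1+o(1)$. Since $2/\sqrt D<\pi/2$, all the cosines in $\phi_q(a)$ and $\phi_q(b)$ are bounded below by a positive constant. Thus $r_a^Tr_b\ge cW$ by (15). By (8) and (9), the last term of $F$ is at most $-c\log\tau$.

We finally show that the first term of $F$ is $o(\log\tau)$. By (15) and Lemma 3,
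$$
0\le r_a^T\alpha_a\le\frac{C\gamma_*}N\sum_{q\in\Omega}\frac{e^{t\lambda_q}-1}{\lambda_q}.
$$
Fix $0<\theta<1/2$. By the Cauchy–Schwarz inequality and (7), the modes with $\lambda_q\ge(1-\theta)E$ contribute at most $C\gamma_*\sqrt{\theta\sigma W}$, with $C$ independent of $\theta$. The other modes contribute at most $C\gamma_*\sigma e^{(1-\theta)\tau}$. This is $o(\gamma_*\sqrt{\sigma W})$, because (7), applied with $\theta/2$, gives $W\ge c_\theta\,\sigma e^{(2-\theta)\tau}$.

Since $\theta$ is arbitrary, (8) gives $r_a^T\alpha_a=o(\sqrt{\log\tau})$. The same holds for $b$. Hence $F\to-\infty$, which proves (10) in case (B). ∎

### C. The optimal rate

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $c_*>0$ such that, for $D\in\{2,3\}$ and every $n\ge2$,*
$$
c_*<\rho(\mathcal G_{n,D})\le4D.
$$
*Consequently, consider system (1) on $\mathcal G_{n,D}$ with a constant reference and any gains $k_p,k_u>0$. For every sufficiently small $T$, depending on $n$ and the gains, there is a periodic leader sequence with one-hop handovers such that all solutions satisfy*
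$$
\|\mathbf e(t)\|\le Ce^{-c_*k_pt}\|\mathbf e(0)\|.
$$
*The constant $C$ may depend on $n$, $T$ and the gains.*

*Proof.* We may assume $E_0<2$ in Proposition 2. To apply Theorem 1, we first split the multiple eigenvalues. For $\beta\in\mathbb R^D$, let
$$
f(a)=\sum_{i=1}^D\beta_i\Big(\mathbb 1\{a_i=1\}-\frac1n\Big).
$$
This function has zero sum. For small $\varepsilon>0$, the matrix
$$
A=\sum_a\Big(\frac1N+\varepsilon f(a)\Big)A_a=\Big(1-\frac1N\Big)L-\varepsilon L^{1/2}\operatorname{diag}(f)L^{1/2}
$$
is therefore a convex combination of the $A_a$.

Two distinct modes with the same eigenvalue differ in at least two coordinates, whereas each summand of $f$ depends on only one. So the compression of $\operatorname{diag}(f)$ to each eigenspace of $L$ is diagonal in the basis $\phi_q$, with entries
$$
\sum_i\beta_i\big(\chi_{q_i}(1)^2-1/n\big).
$$
If $\lambda_q\le E_0$, then every $q_i<n/2$. The numbers $\chi_j(1)^2$, for $0\le j<n/2$, are distinct. For generic $\beta$, these modes therefore have distinct diagonal entries.

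Let $K$ be the number of modes with $0<\lambda_q\le E_0$, and take $n$ large enough that $K\ge1$. By first-order perturbation theory for symmetric matrices, the first $K$ eigenvalues of $A$ are simple for small $\varepsilon$. As $\varepsilon\to0$, their eigenvectors tend to the $\phi_q$, in an order of nondecreasing eigenvalue. For $k<K$, the span of the first $k$ thus tends to some $U_\Omega$ covered by Proposition 2, and is reversible for small $\varepsilon$.

Applying Theorem 1 and letting $\varepsilon\to0$, we obtain
$$
\rho(\mathcal G_{n,D})\ge\Big(1-\frac1N\Big)\frac1K\sum_{0<\lambda_q\le E_0}\lambda_q.
$$
For large $n$, at least $cN$ modes have $E_0/2\le\lambda_q\le E_0$. Since $K\le N$, the right-hand side is bounded below by a positive constant. The finitely many remaining grids also have $\rho>0$, so $c_*$ exists.

The upper bound follows from $A_l\preceq L\preceq4D\,I$. The last assertion is Proposition 1. ∎

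**Remark 1.** The prefactor $C$ must grow with $N$. Take $e_u=0$, work in the frame moving at velocity $u_r$, and let $x(0)$ be a unit eigenvector for $\lambda_2$. Under any switching,
$$
\frac d{dt}\,x^TLx=-\frac2{k_p}\|\dot x\|^2,
$$
so $\|x(t)-x(0)\|^2\le k_p\lambda_2t/2$ by the Cauchy–Schwarz inequality. A transient of order at least $1/(k_p\lambda_2)$ is therefore unavoidable. The same identity shows that, when $e_u=0$, the sum of squared edge errors never increases.

## V. Analytical Examples

We first treat the line and the ring, two of the topologies simulated in [5]. They show that Theorem 2 fails in dimension one.

**Proposition 3.** *If $\mathcal G$ is a line or a ring, then $(1-1/N)\lambda_2\le\rho(\mathcal G)\le\lambda_2$.*

*Proof.* The lower bound is Theorem 1 with $K=1$ and uniform weights.

For the upper bound we use the discrete Picone inequality. Suppose that symmetric matrices $Q_l\preceq Q$ have nonpositive off-diagonal entries. Let $\psi$ be a unit eigenvector for $\lambda_{\min}(Q)$. Under any switching, the solution of $\dot w=-Q_lw$ with $w(0)=\mathbf 1$ stays positive. Since $\psi_i^2w_j/w_i+\psi_j^2w_i/w_j\ge2\psi_i\psi_j$,
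$$
\frac d{dt}\sum_i\psi_i^2\log w_i\ge-\psi^TQ_l\psi\ge-\lambda_{\min}(Q).
$$
Hence every transition matrix of duration $t$ has norm at least $ce^{-\lambda_{\min}(Q)t}$, with $c$ independent of the schedule.

Let $\nabla$ be the edge-vertex incidence matrix, with the edges oriented consistently. The edge errors $w=\nabla x$ satisfy $\|w\|=\|z\|$. Their generators are
$$
Q_l=\nabla(I-\mathbf 1_l\mathbf 1_l^T)\nabla^T\preceq Q=\nabla\nabla^T,
$$
and these have nonpositive off-diagonal entries. For the line, $\lambda_{\min}(Q)=\lambda_2$, so $\|g\|\ge ce^{-\lambda_2t}$.

For the ring, apply the same estimate to the generators induced on $\bigwedge^3\mathbb R^N$. Symmetry and order are preserved. The off-diagonal entries remain nonpositive, because moving an index from $N$ to $1$ passes exactly two other indices. The least eigenvalue induced by $Q$ is $0+\lambda_2+\lambda_3=2\lambda_2$. The edge flow fixes $\mathbf 1$ and is orthogonally equivalent to $g$ on $\mathbf 1^\perp$. Its third exterior power therefore has norm at most $\|g\|^2$, and again $\|g\|\ge ce^{-\lambda_2t}$.

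Applying these bounds to the powers of $g$ gives $\operatorname{spr}(g)\ge e^{-\lambda_2t}$. ∎

The last example shows that the bound $\lambda_2$ can already be exceeded in a very small group.

**Corollary 1.** *Suppose that $\lambda_2<\lambda_3$, and that the eigenvector $\phi$ for $\lambda_2$ vanishes at a vertex $a$ whose removal leaves $\mathcal G$ connected. Then*
$$
\rho(\mathcal G)\ge\Big(1-\frac1N\Big)\frac{\lambda_2+\lambda_3}2.
$$

*Proof.* Delete row and column $a$ from $L$. The resulting matrix is the Gram matrix of the $v_i$ with $i\ne a$, so it has the spectrum of $A_a$. By the Perron–Frobenius theorem, its least eigenvalue $\nu$ is simple and has a positive eigenvector $\psi$. The restriction of $\phi$ is an eigenvector that changes sign, so $\nu<\lambda_2$.

Extend $\psi$ by $\psi_a=0$. Then $\tilde\psi=L^{1/2}\psi$ is the slowest eigenvector of $A_a$. It is orthogonal to $\phi$, since $A_a\phi=\lambda_2\phi$. For $b\ne a$,
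$$
\tilde\psi^Te^{-sA_b}\phi=s\,\nu\sqrt{\lambda_2}\,\psi_b\phi_b+O(s^2).
$$
Choose $b,b'$ with $\phi_b\phi_{b'}<0$. For small $s>0$, and then for large $t$,
$$
\phi^Te^{-sA_{b'}}e^{-tA_a}e^{-sA_b}\phi<0.
$$
Thus the span of $\phi$ is reversible. Apply Theorem 1 with $K=2$ and uniform weights. ∎

For instance, the complete graph on four agents with one edge removed has spectrum $0,2,4,4$. Its eigenvector for $\lambda_2$ vanishes at both vertices of degree three. Hence $\rho\ge9/4>\lambda_2=2$.

## VI. Conclusions And Future Works

On square and cubic grids, switching a single leader is enough to obtain an asymptotic convergence rate independent of the size of the formation. No change to the agents' control law is needed. On lines and rings, periodic switching remains limited by $\lambda_2$.

The proof does not give a numerical value of $c_*$, and it does not bound the length of the schedule or the required selection period. The schedule is designed offline from the graph, and we make no claim about the rate of the greedy rule in [5]. It remains open whether the formation error can decay at a size-independent rate when $T$ is independent of $N$, and which other formation shapes allow such a rate.

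## References

[1] H. Hao, P. Barooah, and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351.

[2] E. Tegling, R. H. Middleton, and M. M. Seron, "Scalability and fragility in bounded-degree consensus networks," arXiv:1907.02717.

[3] A. Clark, B. Alomair, L. Bushnell, and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," arXiv:1306.4949.

[4] S. Patterson, N. McGlohon, and K. Dyagilev, "Optimal k-leader selection for coherence and convergence rate in one-dimensional networks," arXiv:1604.07094.

[5] A. Franchi and P. Robuffo Giordano, "Online leader selection for improved collective tracking and formation maintenance," arXiv:1305.5719.

[6] H. Hao and P. Barooah, "On achieving size-independent stability margin of vehicular lattice formations with distributed control," arXiv:1108.1844.

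[7] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

[8] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186.

[9] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399.

[10] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[11] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," arXiv:1309.0319.

[12] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[13] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

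[14] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.
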